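# Parallel Acceleration of Nonsmooth Minimax Problems via Implicit Gradient Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

With polynomially many parallel queries, a Lipschitz convex function on the Euclidean ball can be minimized to accuracy $\varepsilon$ in $\tilde O(d^{1/3}\varepsilon^{-2/3})$ rounds. The known proofs rely on acceleration schemes that need an objective function. For convex–concave saddle problems, to our knowledge, no method has improved on the sequential bound $\tilde O(\min\{\varepsilon^{-2},d\})$. We prove that $\tilde O(d^{1/3}\varepsilon^{-2/3})$ rounds suffice for these problems, and for all bounded monotone variational inequalities, even with a stochastic oracle. The method, *Ball-IGT*, uses the transported point of implicit gradient transport (IGT) to predict where the next queries are needed. Along an anchored proximal sequence, the transported points have bounded total squared movement. As a result, $\tilde O((R/r)^{2/3})$ local solves of radius $r$ solve a monotone problem of radius $R$. The round bound also holds on the cube and the operator-norm ball, where it determines the complexity at small constant accuracy to be $\tilde\Theta(d^{1/3})$.

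## 1 Introduction

When many oracle calls can run at once, a natural cost of an optimization method is its number of adaptive rounds. Nemirovski (1994) initiated the study of this cost for nonsmooth convex minimization. After the first speedup by Duchi et al. (2012), Bubeck et al. (2019) reached $\tilde O(d^{1/3}\varepsilon^{-2/3})$ rounds. They also showed that parallelism cannot improve on subgradient descent during roughly the first $\sqrt d$ rounds.

Robust learning, constrained optimization and equilibrium computation lead to saddle problems and monotone operators. The lower bounds for minimization apply to these problems, but the algorithms do not. Our first question is whether parallel queries give the same speedup for nonsmooth minimax problems.

One round of queries reveals a smoothed version of the problem on a small ball. For minimization, Monteiro–Svaiter acceleration combines $\tilde O((R/r)^{2/3})$ solves on balls of radius $r$ into a solution on a domain of radius $R$ (Carmon et al., 2020). Its proof uses decrease of the objective, and a monotone operator need not have one. Our second question is whether the exponent $2/3$ can be attained from monotonicity alone.

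We answer both questions affirmatively.

**Ball acceleration without an objective.** In the LMO-IGT method of Jang and Lee (2026), a slow iterate is the moving average of fast transported points, and the momentum approximates the gradient at the slow iterate. We enforce this relation through a proximal step. The transported points then predict the next iterate far more accurately than its step length would suggest. This gives $\tilde O((R/r)^{2/3})$ ball calls for every continuous monotone operator, with no line search.

**Parallel speedup for monotone problems.** We implement each ball call in one round. The resulting guarantee holds in any norm. It covers the weak variational gap, the duality gap and the Nash gap of monotone games.

**Optimal dependence on dimension.** At small constant accuracy, the upper bound is tight up to logarithms on the cube and the operator-norm ball. On the Euclidean ball, it shows that parallelism starts to help saddle problems after $\tilde\Theta(\sqrt d)$ rounds.

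Table 1 collects the bounds.

**Table 1.** Rounds needed for duality gap $\varepsilon$, with unit Lipschitz constant and polynomially many queries per round. Logarithms are suppressed.

| Set | Subgradient or cutting-plane methods | This work | Lower bound |
|---|---|---|---|
| Euclidean ball | $\min\{\varepsilon^{-2},d\}$ | $d^{1/3}\varepsilon^{-2/3}$ | $\min\{\varepsilon^{-2},\sqrt d\}$ (Bubeck et al., 2019) |
| Cube | $d$ | $d^{1/3}\varepsilon^{-2/3}$ | $d^{1/3}$ (Nemirovski, 1994) |
| Operator-norm ball, $d=k^2$ | $\min\{\sqrt d\,\varepsilon^{-2},d\}$ | $d^{1/3}\varepsilon^{-2/3}$ | $d^{1/3}$ (Theorem 3.5) |
| Any norm ball | $d$ | $(d/\varepsilon)^{2/3}$ | depends on the norm |

## 2 Problem Setting and Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with unit ball $\mathcal C$ and dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm. The feasible set $\mathcal P\subseteq\mathcal C$ is known, closed and convex, and contains the origin.

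**Assumption 1 (Bounded monotone operator).** The map $F:\mathcal C\to\mathbb R^d$ is measurable, and for all $w,u\in\mathcal C$,
$$\langle F(w)-F(u),w-u\rangle\ge0,\qquad \|F(w)\|_*\le L .$$

**Assumption 2 (Oracle).** A query at $w\in\mathcal C$ returns a vector $\hat F(w)$, drawn with fresh randomness, such that $\mathbb E\hat F(w)=F(w)$ and $\mathbb E|\hat F(w)|^2\le G^2$.

**Assumption 3 (Merit function).** The function $Q:\mathcal C\times\mathcal P\to\mathbb R$ satisfies
$$Q(w,u)\le\langle F(w),w-u\rangle,\qquad Q(w,u)-Q(w',u)\le 2L\|w-w'\| .$$

The goal is a point $w\in\mathcal P$ with
$$\operatorname{Gap}(w):=\sup_{u\in\mathcal P}Q(w,u)\le\varepsilon .$$
The algorithm never evaluates $Q$. Assumption 3 covers three standard choices.

- **Weak gap.** Take $Q(w,u)=\langle F(u),w-u\rangle$.
- **Duality gap.** Let $f$ be convex–concave on $\mathcal C=\mathcal C_1\times\mathcal C_2$, and let $F$ be a selection of $(\partial_1f,-\partial_2f)$. Take $Q(w,u)=f(w^1,u^2)-f(u^1,w^2)$. Each of the two terms is $L$-Lipschitz in $w$.
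- **Nash gap.** In a monotone game, each loss $f_i$ is convex in player $i$'s action and $F$ collects the players' own subgradients. Take $Q(w,u)=\sum_i[f_i(w)-f_i(u^i,w^{-i})]$. For Lipschitz losses, choose $L$ large enough that Assumptions 1 and 3 hold.

### 2.1 Parallel Queries

In each round an algorithm submits a batch of queries, chosen from earlier answers and its own randomness. We count rounds and require batches of polynomial size. The geometry enters through
$$R:=\max_{w\in\mathcal C}|w|,\qquad \ell:=\mathbb E\|\xi\|,\qquad \xi\sim\mathcal N(0,I_d).$$

### 2.2 Ball Oracles

Let $\mathcal X$ be a compact convex set that contains the origin and lies in the Euclidean ball of radius $R$ about it. Let $M:\mathcal X\to\mathbb R^d$ be continuous and monotone, with $|M|\le B$. Its Frank–Wolfe gap is
$$\Psi(p):=\max_{u\in\mathcal X}\langle M(p),p-u\rangle\ \ge 0 .$$

**Definition 2.1 (Ball oracle).** Fix $r>0$. Given $c\in\mathcal X$, $y\in\mathbb R^d$ and $\mu>0$, put $\mathcal B=\{u\in\mathcal X:|u-c|\le r\}$. The call $\operatorname{Ball}(c,y,\mu)$ returns a point $q\in\mathcal B$ such that
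$$\langle M(u)+\mu(u-y),\,q-u\rangle\le\frac{\mu r^2}{64}\qquad\text{for all }u\in\mathcal B. \tag{1}$$

### 2.3 Implicit Gradient Transport

Let $\beta\in(0,1)$ and $\gamma=1-\beta$. IGT (Arnold et al., 2019; Cutkosky and Mehta, 2020) associates with the iterates $w_t$ the transported points
$$x_t=w_t+\frac{\beta}{1-\beta}(w_t-w_{t-1}),\qquad\text{equivalently}\qquad w_t=\beta w_{t-1}+\gamma x_t. \tag{2}$$
If $M$ is affine, then $M(w_t)=\beta M(w_{t-1})+\gamma M(x_t)$. A momentum fed with $M(x_t)$ therefore follows $M(w_t)$ without lag. Jang and Lee (2026) combine (2) with linear minimization oracles and bound a Frank–Wolfe-type gap. They control the error in this identity by assuming a Lipschitz Hessian.

## 3 Main Results

We first describe the method, then bound its number of ball calls, and finally translate that bound into rounds.

### 3.1 Ball-IGT

Our operators have no smoothness, so we turn the identity of Section 2.3 into a definition. The *transported operator* is
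$$\widetilde M_t(x):=\frac{M(\beta w_{t-1}+\gamma x)-\beta M(w_{t-1})}{\gamma}.$$
It is monotone, and a momentum fed with $\widetilde M_t(x_t)$ equals $M(w_t)$ exactly. Moreover, knowing $M$ on a ball of radius $r$, together with $M(w_{t-1})$, determines $\widetilde M_t$ on a ball of radius $r/\gamma$.

Ignore the constraint for a moment. Take proximal steps $x_t=x_{t-1}-\gamma A_t\widetilde M_t(x_t)$, with $A_{t-1}=\beta A_t$ and $x_0=-A_0M(w_0)$. These telescope to $x_t=-A_tM(w_t)$, which by (2) reads
$$M(w_t)+\frac{w_t-\beta w_{t-1}}{\gamma A_t}=0 .$$
This is a proximal step anchored at the origin. Algorithm 1 solves it by ball calls, starting where $w_t$ would be if the transported point did not move. Below, $\Pi_{\mathcal X}$ is Euclidean projection.

**Algorithm 1: Ball-IGT**

**Require:** $\gamma\in(0,\tfrac12]$, $\beta=1-\gamma$, weights $A_t=(R/B)\beta^{-t}$, horizon $T$, and $w_0=x_0=0$.

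For $t=1,\dots,T$:

1. Set $\mu_t\gets1/(\gamma A_t)$ and $c\gets\Pi_{\mathcal X}(\beta w_{t-1}+\gamma x_{t-1})$.
2. Set $q\gets\operatorname{Ball}(c,\beta w_{t-1},\mu_t)$.
3. If $|q-c|>r/2$, set $c\gets q$ and return to step 2.
4. Set $w_t\gets q$ and $x_t\gets w_t+\frac{\beta}{1-\beta}(w_t-w_{t-1})$.

Return $w_T$.

The analysis shows that $\sum_t|x_t-x_{t-1}|^2$ is of order $R^2$. The prediction in step 1 misses by at most $\gamma|x_t-x_{t-1}|$, and a miss of size $D$ costs $O(1+D^2/r^2)$ calls. The total is about $\gamma^{-1}+\gamma^2R^2/r^2$, which is smallest for $\gamma\approx(r/R)^{2/3}$.

### 3.2 Ball Complexity

Let $p_t\in\mathcal X$ be the exact solution of the problem at iteration $t$:
$$\langle M(p_t)+\mu_t(p_t-\beta w_{t-1}),\,u-p_t\rangle\ge0\qquad\text{for all }u\in\mathcal X. \tag{3}$$
It exists and is unique, since the operator is continuous and strongly monotone on a compact convex set.

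**Theorem 3.1 (Ball-IGT).** Algorithm 1 satisfies $|w_T-p_T|\le r/4$ and
$$\Psi(p_T)\le\frac1{A_T}\left(R^2+\frac{Tr^2}{16\gamma^2}\right).$$
It makes at most $4T+20\gamma^2R^2/r^2$ ball calls.

**Corollary 3.2 (Balanced parameters).** Let $0<\alpha\le BR/2$, $K=R/r$ and $\Lambda=\ln(2BR/\alpha)$, and suppose $\Lambda\le K^2$. Choose $\gamma=\frac12(\Lambda/K^2)^{1/3}$, and let $T$ be the least integer with $A_T\ge2R^2/\alpha$. Then $\Psi(p_T)\le\alpha$, and the number of ball calls is at most
$$21\,(K\Lambda)^{2/3}.$$

Both proofs are in Appendix C. The exponent $2/3$ is known to be optimal for local oracles already in convex minimization (Carmon et al., 2020).

### 3.3 Parallel Complexity

#### 3.3.1 Upper Bound

We apply Algorithm 1 to a truncated Gaussian smoothing of $F$.

**Theorem 3.3 (Parallel rounds).** Suppose Assumptions 1–3 hold, $0<\varepsilon\le L$ and $\delta\in(0,1)$. Put
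$$K=\frac{16LR\ell}{\varepsilon},\qquad N=\left\lceil21\,(K\ln 2K)^{2/3}\right\rceil .$$
There is an algorithm that uses at most $N$ rounds and, with probability at least $1-\delta$, returns $w\in\mathcal P$ with $\operatorname{Gap}(w)\le\varepsilon$. All its queries lie in $\mathcal C$, and the number of queries in each round is
$$O\!\left(1+N\,\frac{G^2R^2}{\varepsilon^2}\,\ln\frac{N}{\delta}\right).$$

**Corollary 3.4 (Standard geometries).** Let $L=1$ and let the oracle be exact. With $\operatorname{poly}(d,1/\varepsilon,\ln(1/\delta))$ queries per round:

1. $\tilde O(d^{1/3}\varepsilon^{-2/3})$ rounds suffice if $\mathcal C$ is an $\ell_p$ ball with $2\le p\le\infty$, an operator-norm ball of square matrices, or a product of two such sets.
2. $\tilde O((d/\varepsilon)^{2/3})$ rounds suffice for every norm.

Appendix D contains the proofs. On the Euclidean ball, the bound beats both sequential rates when $d^{-1}\ll\varepsilon\ll d^{-1/4}$. At $\varepsilon=d^{-1/2}$, for example, the number of rounds falls from $\tilde O(d)$ to $\tilde O(d^{2/3})$.

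#### 3.3.2 Lower Bound

**Theorem 3.5 (Cube and operator-norm ball).** Let $\mathcal P=\mathcal C$ be $[-1,1]^d$, or the operator-norm ball of $k\times k$ matrices with $d=k^2$. Let $L=1$. Suppose a randomized algorithm makes at most $n$ exact queries per round and, on every instance, attains weak gap at most $1/30$ with probability at least $1/2$. Then its worst-case number of rounds is at least
$$\left\lfloor\left(\frac{d}{576\ln(8nd)}\right)^{1/3}\right\rfloor .$$
The same holds for the duality gap when $\mathcal C$ is the minimizing player's set.

The cube case is known (Nemirovski, 1994; Diakonikolas and Guzmán, 2020). Appendix E gives that argument in a form that also covers matrices. With Corollary 3.4, it shows that both geometries have round complexity $\tilde\Theta(d^{1/3})$ for every fixed $\varepsilon\le1/30$.

## 4 Conclusion

Nonsmooth saddle problems and bounded monotone variational inequalities admit the $\tilde O(d^{1/3}\varepsilon^{-2/3})$ round bound established for minimization. The speedup comes from predicting the next proximal point through the transported sequence, and the analysis of this prediction uses only monotonicity. Appendix F states what remains open.

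## References

- Arnold, Manzagol, Babanezhad, Mitliagkas and Le Roux. Reducing the variance in online optimization by transporting past gradients. NeurIPS, 2019.
- Bubeck, Jiang, Lee, Li and Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
- Cai, Luo, Wei and Zheng. From average-iterate to last-iterate convergence in games: a reduction and its applications. NeurIPS, 2025.
- Carmon, Jambulapati, Jiang, Jin, Lee, Sidford and Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
- Carmon, Jambulapati, Jin, Lee, Liu, Sidford and Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.
- Chakrabarty, Graur, Jiang and Sidford. Parallel submodular function minimization. NeurIPS, 2023.
- Chen, Liu, Luo and Zhang. Solving convex-concave problems with $\tilde O(\epsilon^{-4/7})$ second-order oracle complexity. COLT, 2025.
- Cutkosky and Mehta. Momentum improves normalized SGD. ICML, 2020.
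- Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. COLT, 2020.
- Diakonikolas and Guzmán. Lower bounds for parallel and randomized convex optimization. JMLR, 2020.
- Duchi, Bartlett and Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.
- Gruntkowska, Li, Rane and Richtárik. The ball-proximal ("broximal") point method. Preprint, 2025.
- Halpern. Fixed points of nonexpanding maps. Bull. AMS, 1967.
- Jang and Lee. Accelerating LMO-based optimization via implicit gradient transport. Preprint, 2026.
- Jiang, Lee, Song and Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. STOC, 2020.
- Kim. Accelerated proximal point method for maximally monotone operators. Math. Program., 2021.
- Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
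- Nemirovski, Onn and Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.
- Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- Xu. A regularization method for the proximal point algorithm. J. Global Optim., 2006.

## A Related Works

**Parallel convex minimization.** Bubeck et al. (2019) recover a Gaussian smoothing on a small ball from one batch of queries. Carmon et al. (2023) do this with reweighted stochastic queries and obtain near-optimal total query complexity. Lemma D.2 uses their estimator, with a truncation that keeps queries inside $\mathcal C$. Chakrabarty et al. (2023) observed that Euclidean ball acceleration also gives $\tilde O(d^{1/3}\varepsilon^{-2/3})$ rounds on the cube. All these results concern minimization.

**Monotone problems.** The sequential bounds in Table 1 come from subgradient methods and from cutting planes with accuracy certificates (Nemirovski et al., 2010; Jiang et al., 2020). The direct ways of using a ball oracle do not improve on them in Euclidean geometry, where $R/r\approx\sqrt d/\varepsilon$. Following the regularization path takes about $R/r$ calls, which is the geometric mean of $d$ and $\varepsilon^{-2}$. Nesting one accelerated method per player takes about $(R/r)^{4/3}$ calls.

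**Higher-order methods.** Chen et al. (2025) use nested acceleration to improve second-order minimax rates. We also recall 2026 preprints that accelerate tensor methods for monotone problems by anchoring. We have not consulted them, and their use of anchoring may overlap with ours. A tensor rate of fixed order $p$ does not directly give Theorem 3.3. Even the optimal rate for minimization, applied to the Euclidean smoothing, gives $(r^{-p}/\varepsilon)^{2/(3p+1)}$ iterations. This is a weighted geometric mean of $r^{-2/3}$ and $\varepsilon^{-2}$.

**Anchoring, local steps and transport.** The outer sequence of Algorithm 1 is a Halpern-type proximal iteration (Halpern, 1967; Xu, 2006; Kim, 2021). Our potential has the form used by Diakonikolas (2020). Lemma B.2 is an inexact monotone version of the distance decrease for ball-proximal steps (Gruntkowska et al., 2025). Cai et al. (2025) invert an average of observed gradients in games with linear utilities, which is the affine case of our transported operator. Extrapolated starting points are classical in numerical continuation.

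**Positioning of this work.** We take the two-sequence structure and the Frank–Wolfe gap analysis from Jang and Lee (2026). The additional step is to use the squared movement of the transported points as a budget for local solves, which leads to the parallel bounds.

## B Useful Lemmas

**Lemma B.1 (Comparison of norms).** For all $g,h\in\mathbb R^d$, we have $|g|\le2\ell\|g\|_*$ and $\|h\|\le2\ell|h|$. In particular, $R\ell\ge1/2$.

*Proof.* The first bound follows from $\sqrt{2/\pi}\,|g|=\mathbb E|\langle g,\xi\rangle|\le\ell\|g\|_*$. The second is its dual. For the last, take $\|h\|=1$. ∎

**Lemma B.2 (Cost of correcting a prediction).** Suppose steps 2–3 of iteration $t$ start from a center at distance $D_t$ from $p_t$. Then they stop after at most $2+2D_t^2/r^2$ calls, and $|w_t-p_t|\le r/4$.

*Proof.* Write $p=p_t$, $\mu=\mu_t$ and $H(u)=M(u)+\mu(u-\beta w_{t-1})$. Consider a call with center $c$ and answer $q$, and put $D=|q-p|$. We claim that
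$$D>r/4\quad\Longrightarrow\quad |q-c|>r/2\ \text{ and }\ D^2\le|c-p|^2-r^2/2. \tag{A1}$$

Suppose $D>r/4$. Set $s=\min\{1/2,\ r^2/(16D^2)\}$ and $u=q+s(p-q)\in\mathcal X$. Strong monotonicity and (3) give $\langle H(u),u-p\rangle\ge\mu(1-s)^2D^2$. Since $q-u=\frac{s}{1-s}(u-p)$,
$$\langle H(u),q-u\rangle\ge\mu s(1-s)D^2\ge\mu\min\left\{\frac{D^2}4,\frac{r^2}{32}\right\}>\frac{\mu r^2}{64}.$$
By (1), $u\notin\mathcal B$, so $|u-c|>r$. Also $|u-q|=sD<r/4$, and hence $|q-c|>r/2$.

Next,
$$r^2<|u-c|^2=(1-s)|q-c|^2+s|p-c|^2-s(1-s)D^2 .$$
Using $|q-c|\le r$ and dividing by $s$ gives $D^2<|p-c|^2-r^2+sD^2$. Since $sD^2\le r^2/16$, (A1) follows.

By (A1), at most $2D_t^2/r^2$ calls precede the first answer within $r/4$ of $p$. If the loop continues after that answer, the next center is within $r/4$ of $p$. The last inequality in (A1) is then impossible, so the next answer is also within $r/4$ of $p$, and the loop stops. Finally, (A1) shows that the loop cannot stop with $D>r/4$. ∎

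**Lemma B.3 (Vector Bernstein inequality; Pinelis, 1994, Theorem 3.4).** Let $Y_1,\dots,Y_n$ be martingale differences in a Euclidean space, with $|Y_i|\le a$ and conditional second moments at most $S^2$. Then for $s>0$,
$$\Pr\left(\Big|\sum_iY_i\Big|\ge s\right)\le2\exp\left(-\frac{s^2}{2nS^2+2as/3}\right).$$

## C Theoretical Analysis of Ball-IGT

For $t\ge1$, define the solution error, the exact transported point and the momentum by
$$e_t=w_t-p_t,\qquad z_t=\frac{p_t-\beta w_{t-1}}{\gamma},\qquad m_t=-\frac{z_t}{A_t}.$$
For $t=0$, set $p_0=e_0=0$, $m_0=M(0)$ and $z_0=-A_0m_0$. Then $|z_0|\le R$. Lemma B.2 gives $|e_t|\le r/4$ for all $t$.

Since $m_t=\mu_t(\beta w_{t-1}-p_t)$ for $t\ge1$, condition (3) says
$$\langle M(p_t),p_t-u\rangle\le\langle m_t,p_t-u\rangle\qquad\text{for all }u\in\mathcal X. \tag{A2}$$
This also holds, with equality, for $t=0$.

**Lemma C.1 (Transport inequality).**
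$$A_T\Psi(p_T)+\frac14\sum_{t=1}^T|z_t-z_{t-1}|^2\le R^2+\frac{Tr^2}{16\gamma^2}. \tag{A3}$$

*Proof.* Fix $t\ge1$, and write $\Delta p=p_t-p_{t-1}$ and $\Delta z=z_t-z_{t-1}$. Add (A2) at time $t$ with $u=p_{t-1}$ to (A2) at time $t-1$ with $u=p_t$. Monotonicity of $M$ gives $\langle m_t-m_{t-1},\Delta p\rangle\ge0$. Because $\beta A_t=A_{t-1}$, we have $\beta z_t-z_{t-1}=-A_{t-1}(m_t-m_{t-1})$. Therefore
$$\langle\beta z_t-z_{t-1},\Delta p\rangle\le0. \tag{A4}$$

Define $V_t=\frac12|z_t|^2-\langle z_t,p_t\rangle$. Expanding gives
$$V_t-V_{t-1}=\langle\Delta z,z_t-p_{t-1}\rangle-\langle z_t,\Delta p\rangle-\tfrac12|\Delta z|^2 .$$
From $p_t=\beta(p_{t-1}+e_{t-1})+\gamma z_t$ we get $z_t-p_{t-1}=(\Delta p-\beta e_{t-1})/\gamma$. Also $\Delta z-\gamma z_t=\beta z_t-z_{t-1}$. Hence
$$
\begin{aligned}
V_t-V_{t-1}
&=\frac1\gamma\langle\beta z_t-z_{t-1},\Delta p\rangle-\frac\beta\gamma\langle\Delta z,e_{t-1}\rangle-\frac12|\Delta z|^2\\
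&\le\frac{|e_{t-1}|^2}{\gamma^2}-\frac14|\Delta z|^2,
\end{aligned}
$$
by (A4) and Young's inequality. Summing and using $V_0\le R^2/2$,
$$V_T+\frac14\sum_{t=1}^T|z_t-z_{t-1}|^2\le\frac{R^2}2+\frac{Tr^2}{16\gamma^2}.$$

For every $u\in\mathcal X$, (A2) yields
$$A_T\langle M(p_T),p_T-u\rangle\le\langle z_T,u\rangle-\langle z_T,p_T\rangle\le V_T+\frac{R^2}2 .$$
Maximizing over $u$ proves (A3). ∎

### C.1 Proof of Theorem 3.1

The bounds on $|w_T-p_T|$ and $\Psi(p_T)$ follow from Lemmas B.2 and C.1. It remains to count calls.

Since $p_t=\beta w_{t-1}+\gamma z_t$ lies in $\mathcal X$ and projection is nonexpansive, $D_t\le\gamma|z_t-x_{t-1}|$. We have $x_0=0$, and $\gamma x_{t-1}=\gamma z_{t-1}+e_{t-1}$ for $t\ge2$. Thus
$$D_1\le\gamma|z_1-z_0|+\gamma R,\qquad D_t\le\gamma|z_t-z_{t-1}|+\frac r4\quad(t\ge2).$$
Using (A3) and $\Psi\ge0$,
$$\sum_{t=1}^TD_t^2\le2\gamma^2\sum_{t=1}^T|z_t-z_{t-1}|^2+2\gamma^2R^2+\frac{Tr^2}8\le10\gamma^2R^2+\frac58Tr^2 .$$
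By Lemma B.2, the number of calls is at most $2T+\frac54T+20\gamma^2R^2/r^2$. ∎

### C.2 Proof of Corollary 3.2

We have $\Lambda\ge1$, $\gamma\le1/2$ and $A_t\ge(R/B)e^{\gamma t}$. Therefore
$$T\le\lceil\Lambda/\gamma\rceil\le2\Lambda/\gamma=4(K\Lambda)^{2/3}.$$
It follows that
$$\frac{Tr^2}{16\gamma^2}\le\frac{\Lambda R^2}{8\gamma^3K^2}=R^2,$$
so $\Psi(p_T)\le2R^2/A_T\le\alpha$. The number of calls is at most
$$4T+20\gamma^2K^2\le16(K\Lambda)^{2/3}+5(K\Lambda)^{2/3}.\qquad∎$$

For later use, the minimality of $T$ and $\beta\ge1/2$ give
$$A_T\le4R^2/\alpha. \tag{A5}$$

## D Theoretical Analysis of the Parallel Method

Set
$$r=\frac{\varepsilon}{16L\ell},\qquad\theta=4r\ell\le\frac14,\qquad\mathcal X=(1-\theta)\mathcal P\subseteq\mathcal P.$$
Let $\Omega=\{\xi:\|\xi\|\le2\ell\}$. Markov's inequality gives $Z:=\Pr(\xi\in\Omega)\ge1/2$. For $w\in\mathcal X$, define
$$M(w)=\mathbb E\big[\mathbf 1_\Omega(\xi)\,F(w+r\xi)\big].$$
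Only points of $\mathcal C$ enter this expectation.

The operator $M$ is monotone, as a nonnegative combination of translates of $F$. It is continuous, as the convolution of a bounded function with an integrable kernel. Finally, $\|M\|_*\le ZL$, so Lemma B.1 lets us take $B=2L\ell$.

**Lemma D.1 (Removing the smoothing).** If $w,p\in\mathcal X$ and $|w-p|\le r/4$, then
$$\operatorname{Gap}(w)\le2\Psi(p)+11L\ell r .$$

*Proof.* Fix $u\in\mathcal P$ and $\xi\in\Omega$. Lemma B.1 gives $\|w-(p+r\xi)\|\le\frac52\ell r$. By Assumptions 1 and 3,
$$Q(w,u)\le Q(p+r\xi,u)+5L\ell r\le\langle F(p+r\xi),p-u\rangle+7L\ell r .$$
Averaging over $\xi$ conditioned on $\Omega$ gives
$$Q(w,u)\le Z^{-1}\langle M(p),p-u\rangle+7L\ell r.$$
Since $(1-\theta)u\in\mathcal X$,
$$Z^{-1}\langle M(p),p-u\rangle\le Z^{-1}\Psi(p)+\theta L\le2\Psi(p)+4L\ell r .\qquad∎$$

**Lemma D.2 (One round implements a ball call).** Let $\delta'\in(0,1)$ and $\tau=\ln(6/\delta')$. One round of at most
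$$n=\left\lceil\tau\left(\frac{1536\,G}{\mu r}\right)^2\right\rceil$$
queries in $\mathcal C$ produces a point satisfying (1) with probability at least $1-\delta'$.

*Proof.* **Queries.** Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_n$. Query $c+r\xi_i$ whenever $\|\xi_i\|\le4\ell$. These points lie in $\mathcal C$ because $\|c\|\le1-4r\ell$.

For $q\in\mathcal B$, put $h=(q-c)/r$ and
$$g_i(q)=\mathbf 1_\Omega(\xi_i-h)\,\exp\!\left(\langle h,\xi_i\rangle-\tfrac12|h|^2\right)\hat F(c+r\xi_i).$$
Since $|h|\le1$, we have $\|h\|\le2\ell$. The indicator therefore vanishes whenever the query was omitted, and we set $g_i(q)=0$ in that case. The exponential is the density of $\mathcal N(h,I)$ relative to $\mathcal N(0,I)$. Hence
$$\mathbb E g_i(q)=M(q),\qquad\mathbb E|g_i(q)|^2\le e^{|h|^2}G^2\le S^2,\qquad S:=2G.$$

**Processing the answers.** Put
$$\psi(q)=\frac\mu2|q-y|^2,\qquad b=S\sqrt{n/\tau},\qquad\eta=\frac r{S\sqrt n}.$$
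Let $q_1$ minimize $\psi$ on $\mathcal B$. For $i=1,\dots,n$, set
$$\bar g_i=g_i(q_i)\,\mathbf 1\{|g_i(q_i)|\le b\},\qquad q_{i+1}=\arg\min_{q\in\mathcal B}\left\{\langle\bar g_i,q\rangle+\psi(q)+\frac{|q-q_i|^2}{2\eta}\right\}.$$
Return $\bar q=\frac1n\sum_{i=1}^nq_i$. No further queries are needed.

For $u\in\mathcal B$, optimality of $q_{i+1}$ and Young's inequality give
$$\langle\bar g_i,q_i-u\rangle+\psi(q_{i+1})-\psi(u)\le\frac{|q_i-u|^2-|q_{i+1}-u|^2}{2\eta}+\frac\eta2|\bar g_i|^2 .$$
Summing and using $\psi(q_1)\le\psi(q_{n+1})$,
$$\sum_{i=1}^n\big[\langle\bar g_i,q_i-u\rangle+\psi(q_i)-\psi(u)\big]\le\frac{2r^2}\eta+\frac\eta2\sum_{i=1}^n|\bar g_i|^2. \tag{A6}$$

**Concentration.** Let $\mathbb E_i$ denote expectation given the first $i-1$ samples and answers. These determine $q_i$, so
$$|\mathbb E_i\bar g_i-M(q_i)|\le S^2/b=S\sqrt{\tau/n}.$$
Put $\nu_i=\mathbb E_i\bar g_i-\bar g_i$. The three martingale difference sequences
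$$\nu_i,\qquad\frac{\langle\nu_i,q_i-c\rangle}r,\qquad\frac{|\bar g_i|^2-\mathbb E_i|\bar g_i|^2}b$$
are bounded by $2b$ and have conditional second moments at most $S^2$.

Apply Lemma B.3 with $s=3S\sqrt{n\tau}$, for which $bs=3nS^2$. With probability at least $1-6e^{-\tau}=1-\delta'$, all three sums have norm at most $s$.

On this event $\sum_i|\bar g_i|^2\le4nS^2$, so the right side of (A6) is at most $4rS\sqrt n$. Writing $q_i-u=(q_i-c)+(c-u)$, we also have, for all $u\in\mathcal B$ at once,
$$\sum_{i=1}^n\langle M(q_i)-\bar g_i,q_i-u\rangle\le2rS\sqrt{n\tau}+2rs=8rS\sqrt{n\tau}.$$

Monotonicity of $M$ and convexity of $\psi$ give
$$\langle M(u)+\mu(u-y),q_i-u\rangle\le\langle M(q_i),q_i-u\rangle+\psi(q_i)-\psi(u).$$
Averaging over $i$ and combining these bounds,
$$\langle M(u)+\mu(u-y),\bar q-u\rangle\le24\,rG\sqrt{\tau/n}\le\frac{\mu r^2}{64}.\qquad∎$$

### D.1 Proof of Theorem 3.3

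Apply Corollary 3.2 with $\alpha=\varepsilon/8$. Here $R/r=K\ge8$ by Lemma B.1, and $2BR/\alpha=2K$. Thus $\alpha\le BR/2$ and $\Lambda=\ln2K\le K^2$, as required.

Implement each call by Lemma D.2, with fresh samples and $\delta'=\delta/N$. If the algorithm has not finished after $N$ calls, return the origin. With probability at least $1-\delta$, every call made satisfies (1). On that event the algorithm finishes within $N$ calls, and Lemma D.1 gives
$$\operatorname{Gap}(w_T)\le\frac\varepsilon4+\frac{11\varepsilon}{16}<\varepsilon .$$

By (A5), every call has
$$\frac G{\mu_tr}\le\frac{G\gamma A_T}r\le\frac{32GR}\varepsilon\,\gamma K .$$
Since $(\gamma K)^2=\frac14(K\Lambda)^{2/3}\le N$, Lemma D.2 gives the stated batch size. ∎

### D.2 Proof of Corollary 3.4

For an exact oracle, Lemma B.1 allows $G=2\ell$. Both the number of rounds and the batch size are then controlled by $R\ell$.

For the $\ell_p$ ball with $p\ge2$, we have $R=d^{1/2-1/p}$ and
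$$\ell\le d^{1/p}\,\mathbb E\|\xi\|_\infty\le d^{1/p}\sqrt{2\ln2d}.$$
For $k\times k$ matrices with the operator norm, $R=\sqrt k$ and $\ell\le2\sqrt k$. In both cases $R\ell=\tilde O(\sqrt d)$.

An invertible change of variables $w=Uv$ replaces $F(w)$ by $U^\top F(Uv)$. It preserves monotonicity, $L$ and the gap. For a product of two sets, rescale each factor to Euclidean radius one. Then $R\ell\le\sqrt2(R_1\ell_1+R_2\ell_2)$, which completes part 1.

For a general norm, John's theorem provides coordinates in which $|w|\le\|w\|\le\sqrt d\,|w|$. Then $R\le1$ and $\ell\le d$, which gives part 2. ∎

## E Theoretical Analysis of the Lower Bound

We prove Theorem 3.5. Let $J$ be the integer in its statement. We may assume $J\ge1$.

**Hidden directions.** For the cube, draw $u^\star$ uniformly from $\{-1,1\}^d$, and take $J$ disjoint groups of $s=\lfloor d/J\rfloor$ coordinates. For matrices, draw $u^\star$ uniformly from the orthogonal group, and take $J$ consecutive groups of $s=\lfloor k/(2J)\rfloor$ columns, starting from the first. In this case $J\le k/2$, so $s\ge k/(4J)$.

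Let $v_j$ equal $u^\star/s$ on group $j$ and zero elsewhere. In both cases $u^\star\in\mathcal C$, $\|v_j\|_*=1$ and $\langle v_j,u^\star\rangle=1$.

Fix $w\in\mathcal C$. Given $v_1,\dots,v_{j-1}$, the variable $\langle v_j,w\rangle$ is centered sub-Gaussian with variance proxy at most $8J/d$:

- For the cube, Hoeffding's lemma gives the proxy $1/s\le2J/d$.
- For matrices, reveal the columns of $u^\star$ in order. Each is uniform on the unit sphere of a subspace of dimension at least $k/2$. Each column of $w$ has length at most one, so each inner product has conditional proxy $2/k$. Their average has proxy $2/(ks)\le8J/d$.

With $\rho=1/(6J)$, it follows that
$$\Pr\big(|\langle v_j,w\rangle|\ge\rho\ \big|\ v_1,\dots,v_{j-1}\big)\le2\exp\left(-\frac d{576J^3}\right)\le\frac1{4nd}. \tag{A7}$$

**The instance.** Define
$$f_t(w)=\max_{j\le t}\big[\langle v_j,w\rangle-2j\rho\big],\qquad f=f_J.$$
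Let $F(w)=v_j$, where $j$ is the least maximizing index in $f(w)$. Then $F$ satisfies Assumption 1 with $L=1$, and $f(-u^\star)\le-1$.

**One direction per round.** Consider an algorithm with at most $J-1$ rounds, and regard its output as a query in round $J$. Simulate it by answering round $t$ according to $f_t$. In the simulation, the queries of round $t$ depend only on the algorithm's randomness and on $v_1,\dots,v_{t-1}$.

There are at most $nJ^2\le nd$ pairs of a query and an index. By (A7), with probability at least $3/4$, every query $w$ of every round $t$ satisfies $|\langle v_j,w\rangle|<\rho$ for all $j\ge t$.

On this event, at each query of round $t$, every piece with $j>t$ is strictly smaller than piece $t$. The simulation therefore coincides with the run on $F$. Its output $w$ has $f(w)\ge-(2J+1)\rho\ge-1/2$, so
$$f(w)-f(-u^\star)\ge1/2 .$$
This proves the claim for the duality gap, using a saddle function that ignores the maximizing player.

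For the weak gap, put $u=\frac78w-\frac18u^\star\in\mathcal C$. Then $\|u-w\|\le1/4$, and convexity gives
$$\frac14\le f(u)-f(-u^\star)\le\langle F(u),u+u^\star\rangle=7\,\langle F(u),w-u\rangle .$$
The weak gap is thus at least $1/28$ with probability at least $3/4$. By averaging, the algorithm fails with probability at least $3/4$ on some fixed instance. ∎

## F Limitations

Theorem 3.3 bounds adaptive oracle rounds. The computation between rounds is a polynomially long sequence of projections, and we do not claim that it has small depth.

The total number of queries exceeds the sequential count $(GR/\varepsilon)^2$ by a factor $\tilde O(N^2)$. Carmon et al. (2023) avoid such a factor for minimization. Whether this is possible for monotone operators remains open.

Theorem 3.5 establishes optimality in $d$ at constant accuracy. We do not prove that the dependence on $\varepsilon$ is optimal throughout its range, or that the bound for general norms is tight.
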